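\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the power-function identity for uncoupled separable kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wittwar, Santin and Haasdonk showed that the squared power-function of an uncoupled separable matrix-valued kernel is a weighted sum of squared scalar power-functions. We prove this identity, in full generality, by adding interpolation residuals. A dimension count shows that the residuals of the individual terms can be written with common coefficients. Their sum is therefore the residual of the whole kernel, and evaluating it at one point gives the identity. No matrix is inverted or factorized, and no norms of different spaces are compared. The same dimension count gives a short proof of the uniqueness of uncoupled decompositions under a weaker hypothesis than minimality.
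\end{abstract}

\section{Introduction}

A common way to approximate a vector-valued function is to use a kernel $k=\sum_i k_iQ_i$, in which scalar kernels $k_i$ describe the dependence on the input and matrices $Q_i$ link the output components, see e.g.\ \cite{ARL}. The pointwise interpolation error is governed by the power-function, for which many estimates are available in the scalar case (\cite{Wendland}). The main result of Wittwar, Santin and Haasdonk \cite[Lemmas 3.13 and 3.15]{WSH} carries these estimates over to $k$. It expresses the power-function of $k$ through those of the $k_i$ whenever the decomposition is \emph{uncoupled}, i.e.\ the ranks of the $Q_i$ add up to the rank of their sum.

The proof in \cite{WSH} uses a pseudo-inverse formula for the reproducing kernel of the interpolation space, a computation with Kronecker products, and a matrix-valued version of Aronszajn's theorem on sums of kernels (\cite{Aronszajn}). It first obtains an inequality and then shows that two subspaces coincide. A second route is known for Gaussian processes, where the squared power-function is a conditional variance. There one factorizes $k=A\diag(\kappa_1,\dots,\kappa_q)A^T$, passes to independent latent processes by an inverse of $A$, conditions these, and transforms back. See \cite[Proposition 2]{ASS} for invertible $A$ and invertible Gramian matrices, and \cite{Bruinsma,Truffinet} for rectangular $A$ and noisy data. The case of a single term is classical in geostatistics (\cite{Wackernagel}).

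Our proof needs neither the sum theorem nor a factorization and change of variables. It rests on the fact that a residual is recognized by its zeros, and that the squared power-function is read off from its value at one point. Singular Gramian matrices and a singular sum $\sum_iQ_i$ need no separate treatment. Apart from the existence of the reproducing kernel Hilbert space, which the statement presupposes, we use only orthogonal projection and a dimension count.

Section \ref{sec:rkhs} fixes the notation and describes the residual. Section \ref{sec:sep} contains the dimension count and its two applications, the uniqueness theorem \cite[Theorem 3.7]{WSH} and the power-function identity (Theorem \ref{thm:main}). These two proofs can be read independently. Section \ref{sec:ex} gives two small examples, and a brief conclusion follows.

\section{Reproducing kernel Hilbert spaces and residuals}\label{sec:rkhs}

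Let $\Omega$ be a non-empty set. A \emph{kernel} is a function $k:\Omega\times\Omega\to\R^{m\times m}$ with $k(x,y)=k(y,x)^T$. It is \emph{positive definite (p.d.)} if all its Gramian matrices $(k(y_i,y_j))_{i,j}$ are positive semi-definite. Every p.d.\ kernel has a unique \emph{reproducing kernel Hilbert space (RKHS)}, see \cite{Aronszajn,MP}. This is a Hilbert space $\cH$ of functions $\Omega\to\R^m$ which contains all $k(\cdot,x)\alpha$ and satisfies
\begin{equation}\label{eq:rep}
 \langle f,k(\cdot,x)\alpha\rangle=\alpha^Tf(x)\qquad (f\in\cH,\ x\in\Omega,\ \alpha\in\R^m).
\end{equation}
Throughout we fix a set of centers $X=\{x_1,\dots,x_n\}\subset\Omega$.

\begin{definition}[Power-function]
Let $k$ be p.d., and let $\Pi$ be the orthogonal projection of $\cH$ onto $\cN:=\{\sum_{l=1}^n k(\cdot,x_l)\beta_l \mid \beta_l\in\R^m\}$. The \emph{power-function} at $x\in\Omega$ in the direction $\alpha\in\R^m$ is
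\[
 \cP_k^\alpha(x):=\sup_{f\in\cH,\ \|f\|\le1}\bigl|\alpha^T(f-\Pi f)(x)\bigr|.
\]
For $m=1$ and $\alpha=1$ we write $\cP_k(x)$.
\end{definition}

This is the quantity $\cP^\alpha_{\cN}(x)$ of \cite{WSH}. The next lemma is standard, cf.\ \cite{Wendland} and \cite[Section 2]{WSH}, and we include its proof.

\begin{lemma}[Residual]\label{lem:res}
Let $k$ be p.d., $x\in\Omega$ and $\alpha\in\R^m$. Exactly one function of the form
\begin{equation}\label{eq:form}
 r=k(\cdot,x)\alpha-\sum_{l=1}^n k(\cdot,x_l)\beta_l,\qquad \beta_l\in\R^m,
\end{equation}
vanishes on $X$. We call it the \emph{residual} of $k$ at $(x,\alpha)$. It satisfies
\[
 \cP_k^\alpha(x)^2=\|r\|^2=\alpha^Tr(x).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rep}, a function in $\cH$ vanishes on $X$ if and only if it is orthogonal to $\cN$. The unique such function of the form \eqref{eq:form} is $r=(\id-\Pi)k(\cdot,x)\alpha$. For $f\in\cH$ we have $\alpha^T(f-\Pi f)(x)=\langle f-\Pi f,k(\cdot,x)\alpha\rangle=\langle f,r\rangle$. Hence $\cP_k^\alpha(x)^2=\|r\|^2=\langle r,k(\cdot,x)\alpha\rangle=\alpha^Tr(x)$.
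\end{proof}

Although the residual is unique, its coefficients $\beta_l$ need not be. The proof of the identity exploits this freedom.

\section{Uncoupled separable kernels}\label{sec:sep}

\begin{definition}[Uncoupled decomposition, \cite{WSH}]
A \emph{decomposition} $(k_i,Q_i)_{i=1}^p$ of a kernel $k$ consists of scalar kernels $k_i$ and symmetric matrices $Q_i\in\R^{m\times m}$ with $k=\sum_{i=1}^pk_iQ_i$. It is \emph{minimal} if $k$ has no decomposition with fewer terms, and \emph{uncoupled} if
\[
 \rank\sum_{i=1}^pQ_i=\sum_{i=1}^p\rank Q_i .
\]
\end{definition}

The rank condition enters only through the following lemma. It belongs to the classical theory of rank additivity (\cite{MS}). The equivalent case of a single non-zero $\alpha_i$ is also used in \cite{WSH}, where it is deduced from a direct sum decomposition of the range of $\sum_iQ_i$.

\begin{lemma}[Common coefficients]\label{lem:common}
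Let $(k_i,Q_i)_{i=1}^p$ be uncoupled. For any $\alpha_1,\dots,\alpha_p\in\R^m$ there is a $\beta\in\R^m$ with $Q_i\beta=Q_i\alpha_i$ for all $i$.
\end{lemma}

\begin{proof}
The linear map $T\beta:=(Q_1\beta,\dots,Q_p\beta)$ takes values in the product of the ranges of the $Q_i$, which has dimension $\sum_i\rank Q_i$. Adding the components of $T\beta$ gives $(\sum_iQ_i)\beta$, so $\rank T\ge\rank\sum_iQ_i=\sum_i\rank Q_i$. Thus $T$ maps onto this product.
\end{proof}

We first apply the lemma to uniqueness. Used column by column, it gives matrices $E_1,\dots,E_p$ with $Q_jE_i=\delta_{ij}Q_i$. Since the $Q_j$ are symmetric,
\begin{equation}\label{eq:E}
 kE_i=k_iQ_i=E_i^Tk .
\end{equation}
Call a decomposition \emph{reduced} if no term $k_iQ_i$ vanishes identically and no two of the $k_i$ are proportional. Minimal decompositions are reduced, because a zero term can be dropped and terms with proportional kernels can be merged. (The zero kernel has the empty decomposition.)

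\begin{theorem}[Uniqueness]\label{thm:unique}
Let $(k_i,Q_i)_{i=1}^p$ and $(\hat k_j,\hat Q_j)_{j=1}^q$ be reduced uncoupled decompositions of a kernel $k$. Then $p=q$ and, after renumbering, $k_iQ_i=\hat k_i\hat Q_i$ for all $i$. In particular, any two minimal uncoupled decompositions agree up to order and scaling.
\end{theorem}

\begin{proof}
Take $E_i$ and $\hat E_j$ as in \eqref{eq:E} for the two decompositions, and consider the $p\times q$ array of matrix-valued functions
\[
 B_{ij}:=\hat E_j^TkE_i=k_i\,\hat E_j^TQ_i=\hat k_j\,\hat Q_jE_i .
\]
If $B_{ij}\ne0$, the last two expressions show that $k_i$ and $\hat k_j$ are proportional. So each row and each column of the array has at most one non-zero member. The row and column sums are
\[
 \sum_jB_{ij}=kE_i=k_iQ_i\neq0,\qquad \sum_iB_{ij}=\hat E_j^Tk=\hat k_j\hat Q_j\ne0 .
\]
Hence the non-zero members match rows and columns bijectively, and $k_iQ_i=B_{ij}=\hat k_j\hat Q_j$ for each matched pair.
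\end{proof}

Multiplying from both sides in this way is the device familiar from the uniqueness of spectral projections. The theorem covers more than the minimal case of \cite[Theorem 3.7]{WSH}. For linearly independent $k_1,k_2$, the three diagonal entries of $\diag(k_1,k_2,k_1+k_2)$ give a reduced uncoupled decomposition which is not minimal.

\subsection{The power-function of separable kernels}

Fix $x\in\Omega$ and $\alpha\in\R^m$. Residuals of matrix-valued kernels are taken at $(x,\alpha)$, and those of their scalar factors at $(x,1)$. We begin with a single term.

\begin{lemma}[Power-function of one term]\label{lem:one}
Let $\kappa$ be a scalar p.d.\ kernel and let $Q$ be positive semi-definite. Then $\cP^\alpha_{\kappa Q}(x)^2=\cP_\kappa(x)^2\,\alpha^TQ\alpha$.
\end{lemma}

\begin{proof}
Let $\rho=\kappa(\cdot,x)-\sum_lu_l\kappa(\cdot,x_l)$ be the residual of $\kappa$. Then $\rho\,Q\alpha$ vanishes on $X$ and has the form \eqref{eq:form} for $\kappa Q$, with $\beta_l=u_l\alpha$. Lemma \ref{lem:res} gives $\cP^\alpha_{\kappa Q}(x)^2=\rho(x)\,\alpha^TQ\alpha$ and $\rho(x)=\cP_\kappa(x)^2$.
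\end{proof}

\begin{theorem}[Power-function identity]\label{thm:main}
Let $(k_i,Q_i)_{i=1}^p$ be an uncoupled decomposition of $k$ whose terms $k_iQ_i$ are p.d. Then, for all $x\in\Omega$ and $\alpha\in\R^m$,
\begin{equation}\label{eq:main}
 \cP_k^\alpha(x)^2=\sum_{i=1}^p\cP^\alpha_{k_iQ_i}(x)^2 .
\end{equation}
In particular, if the $k_i$ are p.d.\ and the $Q_i$ are positive semi-definite, then
\begin{equation}\label{eq:scalar}
 \cP_k^\alpha(x)^2=\sum_{i=1}^p\cP_{k_i}(x)^2\,\alpha^TQ_i\alpha .
\end{equation}
\end{theorem}

\begin{proof}
Write the residual of $k_iQ_i$ as
\[
 r_i=k_i(\cdot,x)Q_i\alpha-\sum_{l=1}^nk_i(\cdot,x_l)Q_i\beta_{il}.
\]
For each $l$, Lemma \ref{lem:common} gives a $\beta_l$ with $Q_i\beta_l=Q_i\beta_{il}$ for all $i$. Therefore
\[
 \sum_{i=1}^pr_i=k(\cdot,x)\alpha-\sum_{l=1}^nk(\cdot,x_l)\beta_l .
\]
The left side vanishes on $X$, so this is the residual of $k$. By Lemma \ref{lem:res}, evaluating at $x$ and multiplying by $\alpha^T$ gives \eqref{eq:main}. Lemma \ref{lem:one} then gives \eqref{eq:scalar}.
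\end{proof}

\begin{remark}
Identity \eqref{eq:main} is \cite[Lemma 3.15]{WSH} and Lemma \ref{lem:one} is \cite[Lemma 3.13]{WSH}. The hypothesis that the terms are p.d.\ is made there by referring to their RKHS. It holds as soon as $k$ itself is p.d., since $k_iQ_i=E_i^TkE_i$. Neither minimality nor strict positive definiteness is assumed.
\end{remark}

The inequality \cite[Lemma 3.14]{WSH}, through which the original proof passes, was not needed above. It follows from the usual argument for the superadditivity of Schur complements, cf.\ \cite{AT}.

\begin{lemma}[Lower bound without the rank condition]\label{lem:lower}
For every decomposition of $k$ with p.d.\ terms, $\cP_k^\alpha(x)^2\ge\sum_{i=1}^p\cP^\alpha_{k_iQ_i}(x)^2$.
\end{lemma}

\begin{proof}
The residual is orthogonal to $\cN$, so it has the least norm among the functions \eqref{eq:form}. With $x_0:=x$ and $\beta_0:=-\alpha$, Lemma \ref{lem:res} and \eqref{eq:rep} thus give
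\[
 \cP_k^\alpha(x)^2=\min_{\beta_1,\dots,\beta_n}\ \sum_{l,l'=0}^n\beta_l^Tk(x_l,x_{l'})\beta_{l'},
\]
and likewise for each $k_iQ_i$. The double sum is additive in the kernel, and the minimum of a sum is at least the sum of the minima.
\end{proof}

\section{Examples}\label{sec:ex}

Let $\Omega=\{1,2\}$, $X=\{1\}$ and $x=2$, and let $k_1,k_2$ be the scalar kernels whose Gramian matrices on $\Omega$ are
\[
 \begin{pmatrix}1&0\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\]
Their residuals are $\rho_1=k_1(\cdot,2)$ and $\rho_2=k_2(\cdot,2)-\frac12k_2(\cdot,1)$. Hence $\cP_{k_1}(2)^2=1$ and $\cP_{k_2}(2)^2=\frac32$.

\subsection{Example 1}

Take the uncoupled pair
\[
 Q_1=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad Q_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}
\]
from \cite[Example 3.8]{WSH}, whose ranges are not orthogonal, and let $\alpha=(a,b)^T$. The common coefficient must satisfy $Q_1\beta=0$ and $Q_2\beta=\frac12Q_2\alpha$, so $\beta=\frac b2(-1,1)^T$. The residual of $k=k_1Q_1+k_2Q_2$ is
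\[
 k(\cdot,2)\alpha-k(\cdot,1)\beta=\rho_1Q_1\alpha+\rho_2Q_2\alpha,
\]
and $\cP_k^\alpha(2)^2=(a+b)^2+\frac32b^2$.

\subsection{Example 2}

Now let $m=1$ and $Q_1=Q_2=1$, so that the rank condition fails. A common coefficient would have to equal both $0$ and $\frac12$. Indeed the inequality of Lemma \ref{lem:lower} is strict:
\[
 \cP_{k_1+k_2}(2)^2=3-\tfrac13=\tfrac83>\tfrac52 .
\]

This example also shows that the route through sums of spaces needs care. The proof of \cite[Lemma 3.14]{WSH} identifies the right side of \eqref{eq:main} with the squared power-function of the subspace $\cM=\cN_1+\dots+\cN_p$ of $\cH$, where $\cN_i$ is the interpolation space of $k_iQ_i$. Here $\cM$ is spanned by $(1,0)$ and $(2,1)$, so $\cM=\cH$ and its squared power-function is $0$ rather than $\frac52$. The identification is valid when the sum of the RKHS of the terms is direct, as it is in the uncoupled case. The inequality itself holds in general by Lemma \ref{lem:lower}.

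\section{Conclusion}

For an uncoupled decomposition, the vectors $Q_1\beta,\dots,Q_p\beta$ can be prescribed independently in their ranges. Consequently the residuals of the terms add up to the residual of the kernel, and the power-function identity is this equation evaluated at one point. The same independence isolates each term of the decomposition, which gives uniqueness without the assumption of minimality.

\end{document}
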